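\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\name}{\textsf{HardNet++}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf Undoing HardNet++: Finite-Depth Constraint Enforcement\\ Under End-to-End Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iterative enforcement layer drives the output of a neural network toward a feasible set, and the violation decays exponentially with the number of iterations. This guarantee holds the network fixed and lets the depth grow. End-to-end training does the reverse. We ask which points the \name\ layer can output at a fixed depth, and show that it can output all of them. The layer is onto under the assumptions of its own convergence theorem. For every positive damping, it is also onto for convex constraints, for quadratic equalities with affine and ellipsoidal bounds, and for the nonlinear model predictive control problem on which it was introduced. Minimizing an objective through the layer therefore has the same optimal value as ignoring the constraints. For affine constraints, we prove that gradient flow reaches the unconstrained optimum, in a time exponential in the depth. For sign constraints, we determine exactly when early stopping recovers the constrained optimum. On some two-variable problems, no depth and no stopping time does. Finally, we show that an exact penalty restores the correct minimizers, with a weight that can be exponentially small in the depth but cannot be zero.
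\end{abstract}

\section{INTRODUCTION}
A network that replaces an optimization solver must return feasible points. A common design appends a layer that corrects the raw output, and then trains through this layer with the objective of the optimization problem as the loss. No solved instances are needed. The loss never mentions the constraints, because the layer is trusted to enforce them.

For affine constraints of full row rank, this trust is justified: HardNet \cite{hardnet} returns a feasible point in closed form. More general constraints are handled by iteration. DC3 \cite{dc3} and FSNet \cite{fsnet} descend on the squared violation. \name\ \cite{hnpp} takes damped Gauss--Newton steps that retain the Jacobian of every constraint, and SnareNet \cite{snare} uses the same update. The feasibility theorems of \cite{fsnet,hnpp,snare} fix a raw output and show that its violation tends to zero as the number of iterations grows.

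Less is known about the layer and the network together. Goertzen, Bae, and Azizan \cite{screen}, building on \cite{bae}, prove that a network followed by finitely many \name\ steps can approximate every continuous \emph{feasible} target. FSNet bounds the gradient bias caused by truncation, assuming regularity of the Jacobians of the layer \cite{fsnet}. Schneider and Kuhn \cite{soft} study the loss of gradient signal in exact projection layers. Several methods add penalties to the loss \cite{dc3,fsnet,pal}. These results do not say what else a truncated layer can output, or whether training will find it. There is empirical reason to ask. In the power flow experiment of \cite{screen}, an unscreened 100-iteration model undercuts the cost of the reference solver on all 200 test instances, by about 3\% on average, while violating the constraints.

We determine the range of the layer and its effect on training. For broad classes of constraints, the layer excludes no output at any finite depth. It only makes infeasible outputs expensive to reach. This paper establishes the following:
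\begin{enumerate}
\item The \name\ layer is onto at every depth for three classes of constraints (Theorem~\ref{thm:onto}) and for the control problem of \cite{hnpp} (Theorem~\ref{thm:mpc}). Its training loss then has the unconstrained optimal value (Theorem~\ref{thm:learn}). A local version holds for all $C^1$ constraints (Theorem~\ref{thm:local}).
\item For affine constraints, gradient flow converges to the unconstrained optimum, and a depth logarithmic in the training time is necessary and sufficient to keep the output nearly feasible (Theorem~\ref{thm:time}). For sign constraints, we give an exact criterion for early stopping to succeed (Theorem~\ref{thm:stop}).
\item The layer lowers the weight needed for an exact penalty by an exponential factor, but never to zero (Theorem~\ref{thm:penalty}).
\end{enumerate}

It is known that a short gradient step is invertible \cite{lee}, and that a continuous map $y\mapsto y-g(y)$ is onto when $\limsup_{\|y\|\to\infty}\|g(y)\|/\|y\|<1$ \cite{granas}. Case (a) of Theorem~\ref{thm:onto} is an instance of the second fact. The other cases allow arbitrarily small damping, for which the steps need not be short and the iteration need not converge.

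\section{Problem Formulation}
Let $c:\R^n\to\R^m$ be $C^1$ with Jacobian $J$, and let $b^l\le b^u$ be bounds, possibly infinite. We assume that
\[
\F=\{y:\ b^l\le c(y)\le b^u\}
\]
is nonempty. The residual is $r(y)=(c(y)-b^u)_+-(b^l-c(y))_+$, and $V=\frac12\|r\|^2$. Norms are Euclidean. We will use the observation that, for $p\in\F$,
\begin{equation}\label{eq:between}
r_i(y)\ \text{lies between } 0 \text{ and } c_i(y)-c_i(p).
\end{equation}

Fix a damping $\varepsilon>0$. One \name\ step is
\begin{equation}\label{eq:T}
T(y)=y-M(y)^{-1}J(y)^\top r(y),\quad M=J^\top J+\varepsilon I.
\end{equation}
This is the update of \cite{hnpp}, since $M^{-1}J^\top=J^\top(JJ^\top+\varepsilon I)^{-1}$. The map $T$ is continuous and fixes every feasible point. Since $\sigma/(\sigma^2+\varepsilon)\le1/(2\sqrt\varepsilon)$ for each singular value $\sigma$ of $J$,
\begin{equation}\label{eq:step}
\|T(y)-y\|\le \|r(y)\|/(2\sqrt\varepsilon).
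\end{equation}
The layer of depth $K$ is the $K$-fold composition $T^K$. Given an objective $Z$, training minimizes $Z(T^K(\hat y))$ over the raw output $\hat y$ of the network. The constraints and the objective may depend on the network input $x$, which we show as a subscript when needed.

The convergence theorem of \cite[Theorem~2]{hnpp} assumes that $c$ is Lipschitz, that $V$ is $L$-smooth (its gradient is $L$-Lipschitz), that $\|\nabla V\|^2\ge2\mu V$ for some $\mu>0$, and that $\varepsilon>L/2$. It gives an explicit $q<1$ with
\begin{equation}\label{eq:contract}
\|r(T(y))\|\le q\,\|r(y)\|\quad\text{for all } y.
\end{equation}
Because $V$ and $\nabla V$ vanish on $\F$, $L$-smoothness alone gives
\begin{equation}\label{eq:growth}
\|r(y)\|\le\sqrt L\,\dist(y,\F).
\end{equation}

\section{Range of the Enforcement Layer}
\subsection{Inverting a Damped Step}
Fix a target $z\in\R^n$. For a point $y$, write
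\[
d=y-z,\quad R=\|d\|,\quad u=J(y)d,\quad w=u-r(y).
\]
Then $M(y)(T(y)-z)=\varepsilon d+J^\top w$. Let $\Sigma_z$ be the set of all $y$ such that
\begin{equation}\label{eq:pre}
e\,d+J(y)^\top w=0\quad\text{for some } e\ge\varepsilon.
\end{equation}
These are the points sent to $z$ by a step with damping at least $\varepsilon$. The inner product of \eqref{eq:pre} with $d$ gives
\begin{equation}\label{eq:radial}
eR^2+\sum_i u_iw_i=0.
\end{equation}
A satisfied constraint contributes $u_i^2\ge0$ to this sum, and every constraint obeys
\begin{equation}\label{eq:quarter}
u_iw_i\ge-r_i(y)^2/4.
\end{equation}
The next lemma is the usual continuation argument for Brouwer degree \cite{deimling}.

\begin{lemma}\label{lem:degree}
If $\Omega$ is a bounded open set containing $z$ whose boundary misses $\Sigma_z$, then $z\in T(\Omega)$. In particular, $z$ is in the range of $T$ whenever $\Sigma_z$ is bounded.
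\end{lemma}
\begin{proof}
Let $H_s(y)=\varepsilon d+sJ^\top w$ for $s\in[0,1]$. For $s>0$, a zero of $H_s$ solves \eqref{eq:pre} with $e=\varepsilon/s$. The only zero of $H_0$ is $z$. So no $H_s$ vanishes on $\partial\Omega$, and $H_1$ has the same degree on $\Omega$ as $H_0$, namely one. Hence $H_1$ has a zero $y\in\Omega$, and $T(y)=z$.
\end{proof}

\subsection{Behavior Near the Feasible Set}
A projection folds a neighborhood of a boundary point into $\F$. A damped step never does. Let $B(p,\delta)$ denote an open ball.

\begin{theorem}\label{thm:local}
Let $\varepsilon>0$ and $K\ge1$.
\begin{enumerate}
\item[(i)] For each $p\in\F$ there is $\eta>0$ such that $T^K(B(p,\delta))$ contains $B(p,\eta^K\delta)$ for all small $\delta$.
\item[(ii)] Suppose that $V$ is $L$-smooth and $\varepsilon>L/4$, or that each constraint is affine, or convex with $b_i^l=-\infty$. Then $T^K(y)\in\F$ only if $y\in\F$.
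\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat $K=1$ and iterate.

(i) Let $G>0$ bound $\|J\|$ near $p$, and fix $\eta\in(0,\frac12]$ with $16G^2\eta<\varepsilon$. Take $\|y-p\|=\delta$ and $\|z-p\|<\eta\delta$, and put $a=c(y)-c(p)$. Since $c$ is $C^1$, we have $u=a+h$ with $\|h\|\le2G\eta\delta$ for small $\delta$. By \eqref{eq:between}, $a^\top(a-r)\ge0$ and $\|2a-r\|\le2\|a\|\le2G\delta$. Therefore
\[
u^\top w=a^\top(a-r)+h^\top(2a-r)+\|h\|^2\ge-4G^2\eta\delta^2 .
\]
As $R\ge\delta/2$, \eqref{eq:radial} fails for every $e\ge\varepsilon$. Apply Lemma~\ref{lem:degree} with $\Omega=B(p,\delta)$.

(ii) Suppose $T(y)=z\in\F$, so that \eqref{eq:radial} holds with $e=\varepsilon$. In the smooth case, \eqref{eq:quarter} and \eqref{eq:growth} give $\varepsilon R^2\le LR^2/4$. In the other case every $u_iw_i$ is nonnegative. For an affine constraint this is \eqref{eq:between}. For a violated convex constraint, $u_i\ge c_i(y)-c_i(z)\ge r_i(y)>0$. Either way $R=0$, so $y=z$.
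\end{proof}

Suppose that a constrained minimizer $y^\star$ of $Z$ is not a local minimizer of $Z$ on $\R^n$. By (i), it is not a local minimizer of $Z\circ T^K$ either, and $\inf Z\circ T^K<Z(y^\star)$. This requires nothing beyond $C^1$ constraints. Under (ii), every local minimizer of $Z\circ T^K$ has an infeasible output, unless it is an unconstrained local minimizer of $Z$.

\subsection{Surjectivity at Every Depth}
The balls in Theorem~\ref{thm:local} shrink with the depth. To show that the range does not, we estimate $u_iw_i$ far from the target. We use two standard facts about semialgebraic sets \cite{bcr}. First, an unbounded semialgebraic set contains a $C^1$ semialgebraic curve $y(R)$, defined for all large $R$, with $\|y(R)-z\|=R$. Second, the Puiseux expansion at infinity shows that a semialgebraic function $g(R)=O(R)$ satisfies
\begin{equation}\label{eq:puiseux}
R\,g'(R)=g(R)+o(R).
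\end{equation}

\begin{lemma}\label{lem:rows}
Fix $z$. The following hold uniformly as $R\to\infty$.
\begin{enumerate}
\item[(i)] If $c_i$ is convex and $b_i^l=-\infty$, then $u_iw_i\ge-O(R)$.
\item[(ii)] If $c_i$ is Lipschitz and semialgebraic, then $c_i$, $u_i$, and $w_i$ are $O(R)$, $u_i-c_i=o(R)$, and $u_iw_i\ge-o(R^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $u_iw_i<0$, the constraint is violated and $w_i<0<u_i$. The tangent inequality at $y$ gives, for every $s$,
\[
c_i(z+sd)\ge c_i(y)-(1-s)u_i=b_i^u-w_i+su_i .
\]
Taking $s=0$ gives $|w_i|=O(1)$. Taking $s=1/R$ gives $u_i=O(R)$, since $c_i$ is bounded on the unit sphere about $z$.

(ii) The $O(R)$ bounds are immediate. If $u_i-c_i$ is not $o(R)$, then $|u_i-c_i|\ge\gamma R$ along a semialgebraic curve, for some $\gamma>0$. By \eqref{eq:puiseux}, $Rd'=d+o(R)$ on this curve. Since $\nabla c_i$ is bounded, $u_i=Rc_i'+o(R)$, which equals $c_i+o(R)$ by \eqref{eq:puiseux} again. This is a contradiction. Finally, a violated constraint has $w_i=u_i-c_i+O(1)=o(R)$, so $u_iw_i=o(R^2)$.
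\end{proof}

\begin{theorem}\label{thm:onto}
In each of the following cases, $T^K(\R^n)=\R^n$ for every $K$.
\begin{enumerate}
\item[(a)] $V$ is $L$-smooth and $\varepsilon>L/4$.
\item[(b)] $\varepsilon>0$, and each constraint is convex with $b_i^l=-\infty$, or is Lipschitz and semialgebraic, or has a bounded residual.
\item[(c)] $\varepsilon>0$, and each constraint is a quadratic equality, or is Lipschitz and semialgebraic, or has the form $c_i(y)=\|C_iy-g_i\|^2$ with arbitrary bounds.
\end{enumerate}
\end{theorem}

Case (a) contains the setting of the convergence theorem. Case (b) covers convex problems together with obstacles. In case (c), the equalities may be indefinite and dependent. It covers bilinear dynamics, and power flow in rectangular coordinates with generator, voltage, and current limits.

\begin{proof}
By Lemma~\ref{lem:degree}, it suffices to show that each $\Sigma_z$ is bounded.

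(a) Fix $p\in\F$. On $\Sigma_z$, \eqref{eq:radial}, \eqref{eq:quarter}, and \eqref{eq:growth} give $\varepsilon\|y-z\|^2\le\frac L4\|y-p\|^2$. This bounds $y$.

(b) By Lemma~\ref{lem:rows} and \eqref{eq:quarter}, $\sum_iu_iw_i\ge-o(R^2)$. So \eqref{eq:radial} fails for large $R$.

(c) Here \eqref{eq:radial} alone is not enough, and we test \eqref{eq:pre} in a second direction. Suppose that the semialgebraic set $\Sigma_z$ is unbounded, and take a curve $y(R)$ in it as above. Since $d^\top d'=R$, the inner product of \eqref{eq:pre} with $Rd'$ gives $eR^2+\sum_iRc_i'w_i=0$. Subtracting this from \eqref{eq:radial} removes the damping:
\begin{equation}\label{eq:tangent}
\sum_i(u_i-Rc_i')\,w_i=0.
\end{equation}

For the two quadratic kinds of constraint, write $c_i(y)=c_i(z)+\ell_i+q_i$, with $\ell_i$ linear in $d$ and $q_i$ a quadratic form in $d$. Then $u_i=\ell_i+2q_i$. For an equality, $w_i=q_i+O(1)$ and $\ell_i=O(R)$, so
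\[
u_iw_i\ge q_i^2-O(R^2).
\]
For $c_i=\|C_iy-g_i\|^2$, we have $q_i=\|C_id\|^2$ and $\ell_i=O(\sqrt{q_i})$. Along the curve, $q_i$ is bounded or tends to infinity. If it is bounded, so are $c_i$, $u_i$, and $w_i$. Otherwise $c_i\sim q_i$ and $u_i\sim2q_i$, while $w_i\sim q_i$ if $b_i^u$ is finite and $w_i\sim2q_i$ if it is not. In both cases
\begin{equation}\label{eq:normrow}
u_iw_i\ge q_i^2-O(1),\qquad (u_i-c_i)w_i\ge-O(1).
\end{equation}

By \eqref{eq:radial}, $\sum_iu_iw_i\le0$. The bounds above and Lemma~\ref{lem:rows}(ii) therefore force every $q_i$ to be $O(R)$. Hence $c_i$, $u_i$, and $w_i$ are $O(R)$ for all constraints. Now \eqref{eq:puiseux} applies to each $c_i$, and \eqref{eq:tangent} becomes
\[
\sum_i(u_i-c_i)\,w_i=o(R^2).
\]
A quadratic equality contributes $w_i^2+O(R)$ to this sum. Every other term is at least $-o(R^2)$, by \eqref{eq:normrow} and Lemma~\ref{lem:rows}(ii). Thus $w_i=o(R)$ for each quadratic equality. Every constraint now satisfies $u_iw_i\ge-o(R^2)$, which contradicts \eqref{eq:radial}.
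\end{proof}

For affine constraints of full row rank, the undamped step has range exactly $\F$ \cite{hardnet}. The range thus jumps from $\F$ to $\R^n$ as soon as any damping is added. Changing the damping between iterations does not help in cases (b) and (c), since a composition of onto maps is onto. Under \eqref{eq:contract}, neither does stopping at a tolerance, if the number of iterations is still capped. An orbit that ends above the tolerance was above it at every earlier step.

Some hypothesis on the constraints is needed. In particular, (c) does not extend to indefinite quadratic inequalities.

\begin{example}
Let $y=(a,b)$ and $\varepsilon=1$, with the constraints $b(50-a)+1=0$ and $b(a-3)\le0$. The point $(3,-1/47)$ is feasible. We claim that $0$ is not in the range of $T$. For $z=0$ we have $w_1=-(ab+1)$, and $T(y)=0$ reads
\begin{align*}
a+b(ab+1)+bw_2&=0,\\
b-(50-a)(ab+1)+(a-3)w_2&=0.
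\end{align*}
If the inequality is violated, then $w_2=ab$ and the first equation gives $a=-b/(1+2b^2)$. So $|a|<1$, $b<0$, and $-\frac12<ab<0$. The left side of the second equation is then at most $-\frac{49}2+2<0$.

If the inequality holds, then $w_2=b(2a-3)$ and $a=(3b^2-b)/(3b^2+1)<3$. So $b\ge0$, which gives $|a|<1$ and $ab+1=(3b^3+2b^2+1)/(3b^2+1)>b/2$. The left side of the second equation is at most $21b-49(ab+1)<0$.
\end{example}

\subsection{Consequences for Learned Optimization}
The network is trained on many inputs at once, and $T$ need not have a continuous right inverse. The following result does not require one.

\begin{theorem}\label{thm:learn}
Let $x$ be a random input in a compact set $\mathcal X$. Suppose that $T_x(y)$ and $Z_x(y)$ are continuous in $(x,y)$, that $Z$ is bounded below, and that every $T_x$ is onto. Let the class of networks $\mathcal N$ be dense in $C(\mathcal X,\R^n)$. Then, for every $K$,
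\[
\inf_{f\in\mathcal N}\ \mathbb E\,Z_x\big(T_x^K(f(x))\big)=\mathbb E\,\inf_{y\in\R^n}Z_x(y).
\]
\end{theorem}
\begin{proof}
The inequality $\ge$ is clear. Let $\ell(x,\hat y)=Z_x(T_x^K(\hat y))$, and let $\xi_1,\xi_2,\dots$ be dense in $\R^n$. Since $T_x^K$ is continuous and onto, $\min_{j\le N}\ell(x,\xi_j)$ decreases to $\inf_yZ_x(y)$ as $N\to\infty$. The expectations converge by monotone convergence. For fixed $N$, the minimum equals $\ell(x,g(x))$ for a measurable $g$ with finitely many values. By Lusin's theorem and density, $g$ is the limit in probability of a uniformly bounded sequence in $\mathcal N$. Bounded convergence completes the proof.
\end{proof}

If the objectives are uniformly strongly convex, the outputs along any minimizing sequence therefore converge in mean square to the unconstrained minimizers. The violation of that limit does not depend on $K$. This is consistent with \eqref{eq:contract}, because the raw outputs that achieve it grow with the depth.

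\section{Training Guarantees}
We next show that gradient training finds these outputs, and we bound the time it takes. We work under two assumptions.

\begin{assumption}\label{as:affine}
(Affine Constraints) We have $c(y)=Ay$. The objective $Z$ is $C^1$ and $\nu$-strongly convex, with unconstrained minimizer $y^\circ$ and constrained minimizer $y^\star$.
\end{assumption}

A finite training set fits this form after stacking its samples, because \eqref{eq:T} acts blockwise when $A$ is block diagonal.

\begin{assumption}\label{as:param}
(Parameterization) The raw output is $\hat y=f(\theta)$, where $f$ is $C^1$. Along the training trajectory, $s_-^2I\preceq Df\,Df^\top\preceq s_+^2I$ with $s_->0$.
\end{assumption}

This holds, for example, when the last layer is trained on linearly independent features. A similar rank condition appears in \cite{fsnet}.

Write $y=T^K(f(\theta))$. Backpropagation returns
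\begin{equation}\label{eq:backprop}
\begin{split}
g&=Df^\top B_0^\top\cdots B_{K-1}^\top\nabla Z(y),\\
B_k&=I-M^{-1}A^\top D_kA .
\end{split}
\end{equation}
Here $D_k$ is diagonal. Its entry is $1$ for a constraint violated at the $k$th iterate, $0$ for one strictly satisfied, and any number in $[0,1]$ for one at its bound. A \emph{gradient flow} is a locally absolutely continuous curve $\theta(t)$, $t\ge0$, with $\dot\theta=-g$ for almost every $t$ and some such choice of the $D_k$. For semialgebraic data, the subgradient curves of \cite{dil} are examples.

An absolutely continuous function has zero derivative almost everywhere on each of its level sets. So the entries chosen at the bounds do not affect the chain rule (see also \cite{bp}), and
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}Z(y(t))=-\|\dot\theta\|^2\quad\text{for almost every } t.
\end{equation}

Set $\underline\rho=\varepsilon/(\varepsilon+\|A\|^2)$, and let $\bar\rho$ be the least constant such that $\|r(T(y))\|\le\bar\rho\|r(y)\|$ for all $y$.

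\begin{lemma}\label{lem:rates}
Under Assumption~\ref{as:affine}, $\bar\rho<1$ for every $\varepsilon>0$. The smallest singular value of $B_{K-1}\cdots B_0$ is at least $\underline\rho^{K+1/2}$.
\end{lemma}
\begin{proof}
Let $p$ be the feasible point nearest to $y$. Hoffman's bound \cite{hoffman} gives a constant $H$ with $\|y-p\|\le H\|r\|$. By \eqref{eq:between}, $\|r\|^2\le r^\top A(y-p)\le H\|A^\top r\|\|r\|$. With $\delta=T(y)-y$, it follows that
\begin{align*}
\|r(T(y))\|^2&\le\|r+A\delta\|^2\le\|r\|^2-r^\top AM^{-1}A^\top r\\
&\le\Big(1-\frac{1}{H^2(\varepsilon+\|A\|^2)}\Big)\|r\|^2 .
\end{align*}
Next, $M^{1/2}B_kM^{-1/2}$ is symmetric, and it dominates $\varepsilon M^{-1}\succeq\underline\rho I$ because $D_k\preceq I$. The condition number of $M^{1/2}$ is at most $\underline\rho^{-1/2}$. This gives the second claim.
\end{proof}

\begin{theorem}\label{thm:time}
Under Assumptions~\ref{as:affine} and~\ref{as:param}, let $\Delta=Z(y(0))-Z(y^\circ)$. Every gradient flow satisfies
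\begin{align}
\|r(y(t))\|&\le\bar\rho^{K}\big(\|r(\hat y(0))\|+s_+\|A\|\sqrt{t\Delta}\big),\label{eq:safe}\\
\|y(t)-y^\circ\|^2&\le\frac{2\Delta}{\nu}\exp\big(-2\nu s_-^2\,\underline\rho^{2K+1}\,t\big).\label{eq:fail}
\end{align}
For a fixed initialization, $\Delta$ is bounded independently of $K$.
\end{theorem}
\begin{proof}
By \eqref{eq:energy} and Cauchy--Schwarz, $\int_0^t\|\dot\theta\|\le\sqrt{t\Delta}$. So $\hat y$ moves by at most $s_+\sqrt{t\Delta}$. Since $r$ is $\|A\|$-Lipschitz, \eqref{eq:safe} follows. By Lemma~\ref{lem:rates} and strong convexity,
\begin{align*}
\|\dot\theta\|^2&\ge s_-^2\underline\rho^{2K+1}\|\nabla Z(y)\|^2\\
&\ge2\nu s_-^2\underline\rho^{2K+1}\big(Z(y)-Z(y^\circ)\big).
\end{align*}
Substituting into \eqref{eq:energy}, integrating, and using $Z(y)-Z(y^\circ)\ge\frac\nu2\|y-y^\circ\|^2$ gives \eqref{eq:fail}. Finally, \eqref{eq:step} and $\bar\rho<1$ make the steps summable, so $T^K(\hat y(0))$ is bounded in $K$.
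\end{proof}

Suppose $y^\circ\notin\F$. The output is nearly feasible while $t\ll\bar\rho^{-2K}$, and is near $y^\circ$ once $t\gg\underline\rho^{-2K}$. A depth of order $\log t$ is thus necessary and sufficient for near feasibility at time $t$. For a single constraint, the two rates coincide.

Retaining satisfied constraints can make this protection weak. Take the scalar constraint $y\le0$ together with $N$ bounds $y\ge-1,\dots,y\ge-N$. For $y>0$ the step multiplies $y$ by $1-1/(N+1+\varepsilon)$. The time scale on which feasibility is lost is then about $e^{2K/N}$ for large $N$, which is small until $K$ exceeds $N$.

One might hope to stop training after the objective has been optimized but before feasibility is lost. For sign constraints we can say exactly when this works.

\begin{theorem}\label{thm:stop}
Consider the constraints $a_iy_i\le0$, $i=1,\dots,n$, with $a_i>0$ and $f(\theta)=\theta$. Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme values of $\rho_i=\varepsilon/(\varepsilon+a_i^2)$.
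\begin{enumerate}
\item[(i)] If $\rho_{\min}>\rho_{\max}^2$, there are times $t_K$ such that $y(t_K)\to y^\star$ as $K\to\infty$, for every $Z$ as in Assumption~\ref{as:affine} and every initialization.
\item[(ii)] If $\rho_{\min}\le\rho_{\max}^2$, there are a strongly convex quadratic $Z$ and a nonempty open set of initializations for which $\|y(t)-y^\star\|\ge\frac12$ for all $t\ge0$ and all $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The layer acts coordinatewise: $y_i=\theta_i$ for $\theta_i\le0$, and $y_i=\rho_i^K\theta_i$ for $\theta_i>0$. In particular, $\bar\rho=\rho_{\max}$.

(i) As for other coordinatewise reparameterizations \cite{amid}, the flow is a mirror flow. Let
\[
\psi(y)=\tfrac12\sum_i\big(\min(y_i,0)^2+\rho_i^{-2K}\max(y_i,0)^2\big).
\]
Then $\frac d{dt}\partial_i\psi(y)=-\partial_iZ(y)$ almost everywhere. Where $\theta_i\ne0$, this is a direct computation. Almost everywhere on $\{\theta_i=0\}$, both sides vanish, because $\dot\theta_i=0$ there and $\dot\theta_i$ is a nonzero multiple of $\partial_iZ$. The Bregman divergence
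\[
E=\psi(y^\star)-\psi(y)-\nabla\psi(y)^\top(y^\star-y)\ge0
\]
therefore satisfies $\dot E=\nabla Z(y)^\top(y^\star-y)\le Z(y^\star)-Z(y)$. Since $Z(y(t))$ is nonincreasing,
\[
Z(y(t))-Z(y^\star)\le E(0)/t .
\]
Moreover,
\[
E(0)=\tfrac12\|y^\star\|^2+\tfrac12\|\theta(0)\|^2-\nabla\psi(y(0))^\top y^\star=O(\rho_{\min}^{-K}).
\]
Take $t_K=(\rho_{\min}\rho_{\max}^2)^{-K/2}$. Then $E(0)/t_K\to0$, and $r(y(t_K))\to0$ by \eqref{eq:safe}. The points $y(t_K)$ are bounded by strong convexity. Every cluster point is feasible and optimal, so it equals $y^\star$.

(ii) Relabel so that $\rho_1=\rho_{\max}$ and $\rho_2=\rho_{\min}$. Let $Z(y)=\frac12\|y-y^\circ\|^2$ with $y^\circ=(1,-1,0,\dots,0)$, so that $y^\star=(0,-1,0,\dots,0)$. Start from any $\theta$ with $\theta_1>0$ and $\theta_2>1$. The coordinates decouple, and $\dot y_i=-\rho_i^{2K}(y_i-y_i^\circ)$ as long as $y_i>0$. Hence
\[
y_1(t)\ge1-\exp(-\rho_1^{2K}t)\quad\text{for all } t,
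\]
and $y_2$ stays nonnegative until the time
\[
t^*=\rho_2^{-2K}\log\big(1+\rho_2^K\theta_2(0)\big)\ge\rho_2^{-K}\log2 .
\]
For $t\le t^*$, we have $y_2-y_2^\star\ge1$. For $t\ge t^*$, the condition $\rho_2\le\rho_1^2$ gives $y_1\ge\frac12$.
\end{proof}

In (ii), the first constraint gives way before the second coordinate has left the wrong face. With $\varepsilon=0.3$, as in \cite{hnpp}, this already happens for $y_1\le0$ and $3y_2\le0$.

These failures can be removed by penalizing the raw violation. We return to nonlinear constraints. Let $Z^\star$ be the minimum of $Z$ on $\F$, assumed to be attained, and consider the loss
\begin{equation}\label{eq:pen}
Z(T^K(\hat y))+\beta\|r(\hat y)\| .
\end{equation}
Define
\[
\beta_K=\sup_{\hat y\notin\F}\frac{Z^\star-Z(T^K(\hat y))}{\|r(\hat y)\|}.
\]
If $\beta>\beta_K$, the minimizers of \eqref{eq:pen} are exactly the constrained minimizers of $Z$. If $\beta<\beta_K$, no feasible point minimizes \eqref{eq:pen}. The number $\beta_0$ is the classical threshold for an exact penalty \cite{han}.

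\begin{theorem}\label{thm:penalty}
Under the hypotheses of \eqref{eq:contract}, suppose $0<\beta_0<\infty$, and let $\kappa=1-\sqrt{L/(4\varepsilon)}>0$. Then
\[
\sqrt{\mu/L}\;\kappa^K\beta_0\le\beta_K\le q^K\beta_0 .
\]
\end{theorem}
\begin{proof}
For the upper bound, \eqref{eq:contract} gives
\[
Z^\star-Z(T^K(\hat y))\le\beta_0\|r(T^K(\hat y))\|\le\beta_0q^K\|r(\hat y)\|.
\]
For the lower bound, take any $z$ with $Z(z)<Z^\star$. By Theorem~\ref{thm:onto}(a), $z=T^K(\hat y)$ for some $\hat y$, which must be infeasible. By \eqref{eq:step} and \eqref{eq:growth}, $\dist(T(y),\F)\ge\kappa\dist(y,\F)$ for all $y$. The condition $\|\nabla V\|^2\ge2\mu V$ implies $\|r(y)\|\ge\sqrt\mu\dist(y,\F)$ \cite{karimi}. Hence
\[
\|r(z)\|\ge\sqrt\mu\,\kappa^K\dist(\hat y,\F)\ge\sqrt{\mu/L}\;\kappa^K\|r(\hat y)\|.
\]
Thus $\beta_K\ge\sqrt{\mu/L}\,\kappa^K(Z^\star-Z(z))/\|r(z)\|$. Take the supremum over $z$.
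\end{proof}

\section{Application to Model Predictive Control}
The experiment in \cite{hnpp} controls a unicycle, whose trigonometric dynamics are not covered by cases (b) or (c) of Theorem~\ref{thm:onto}. Its variables are the positions $p_k\in\R^2$ and headings $\phi_k$ for $1\le k\le N$, and the speeds $v_k$ and turn rates $\omega_k$ for $0\le k<N$. The input is $(p_0,\phi_0)$. With time step $\tau$ and $h(\phi)=(\cos\phi,\sin\phi)$, the constraints are
\begin{equation}\label{eq:mpc}
\begin{gathered}
p_{k+1}-p_k-\tau v_kh(\phi_k)=0,\\
\phi_{k+1}-\phi_k-\tau\omega_k=0,\qquad p_k^\top Qp_k\ge1,
\end{gathered}
\end{equation}
where $Q\succ0$, together with interval bounds on $v_k$ and $\omega_k$.

\begin{theorem}\label{thm:mpc}
For these constraints, $T^K$ is onto for every input, horizon, depth, and damping $\varepsilon>0$.
\end{theorem}
\begin{proof}
Fix a target $z$, mark its components with bars, and set $\bar p_0=p_0$ and $\bar\phi_0=\phi_0$. We show that $\Sigma_z$ is bounded. Let $W_k\in\R^2$ be the part of $w$ belonging to the $k$th position equation. It is the negative of the linearization of that equation at $y$, evaluated at $z$:
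\begin{align*}
W_k&=-\alpha_kh'(\phi_k)+\tau\bar v_kh(\phi_k)-(\bar p_{k+1}-\bar p_k)\\
&=-\alpha_kh'(\phi_k)+O(1),\qquad\alpha_k=\tau v_k(\phi_k-\bar\phi_k).
\end{align*}
For a block $S$ of variables, let $d_S$ agree with $d$ on $S$ and vanish elsewhere. By \eqref{eq:pre},
\begin{equation}\label{eq:block}
e\|d_S\|^2+\sum_i(Jd_S)_i\,w_i=0 .
\end{equation}
We use three blocks: $(\phi,\omega)$, $v$, and $p$. Each affine constraint involves only one of them. It contributes at least $-O(\|d_S\|)$, since $w_i=u_i$ when it is satisfied and $w_i=O(1)$ when it is violated.

For $S=(\phi,\omega)$, the $k$th position equation contributes
\[
-\alpha_kh'(\phi_k)^\top W_k=\alpha_k^2+O(|\alpha_k|)\ge-O(1).
\]
For $S=v$, it contributes $-\tau(v_k-\bar v_k)h(\phi_k)^\top W_k=O(\|d_S\|)$, because $h\perp h'$. So \eqref{eq:block} bounds both blocks, and hence every $W_k$.

For $S=p$, the position equations now contribute $O(\|d_S\|)$. The obstacle constraints involve only $p$ and have bounded residuals, so they contribute at least $-O(1)$ by \eqref{eq:quarter}. Thus $p$ is bounded too, and Lemma~\ref{lem:degree} applies.
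\end{proof}

The loss in \cite{hnpp} is a positive definite quadratic in the controls and in the deviations of the states from the goal. By Theorems~\ref{thm:learn} and~\ref{thm:mpc}, for inputs in a compact set, its infimum over networks of unrestricted size is zero. This includes the reported setting of $500$ iterations with $\varepsilon=0.3$. Along any minimizing sequence, the predicted vehicle jumps to the goal in its first step and uses no control. We do not claim that the reported training run approached this limit. The result shows that its near-feasible predictions depend on the limits of the network or of the optimizer, since they do not minimize the loss.

\section{Conclusion}
At every finite depth, the \name\ layer is onto for the main classes of constraints to which it is applied. Training on the objective alone therefore has the unconstrained problem as its target. For affine constraints, depth delays the loss of feasibility exponentially without preventing it, and early stopping does not always recover the constrained optimum. Under the assumptions of the convergence theorem, bounding the raw output restores a uniform tolerance, and an exponentially small exact penalty restores the correct minimizers. Our bounds on training time are limited to gradient flow with affine constraints. It remains open to extend them to nonlinear constraints and adaptive optimizers, and to find the range of the discontinuous screened layers of \cite{screen}.

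\end{document}
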